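\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ET}{\mathcal{ET}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bary}{\operatorname{bar}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bp}{\boldsymbol{\pi}}

\begin{document}

\title[A Brenier--Strassen theorem for entropy transport]{A Brenier--Strassen Theorem for Weak Optimal Entropy Transport Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine when the weak optimal entropy transport problem of Chung and Trinh \cite{CT} with a barycentric cost is a projection problem for the entropy transport cost of Liero, Mielke and Savar\'e \cite{LMS}. A backward projection formula holds exactly when the second entropy is power-like, up to a truncation, and the order depends on the power. A forward formula holds only when the first marginal is prescribed. For the logarithmic entropy, the relevant order is generated by the log-convex functions. In this case we prove a Strassen theorem and a Brenier--Strassen theorem for arbitrary finite measures on $\R^d$, with no moment assumptions. The projection always exists, is unique and is reached by a map, although the weak problem itself may have no minimizer.
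\end{abstract}

\maketitle

\section{Introduction}

In 1965, Strassen \cite{Str} proved that two probability measures $\mu,\nu$ on $\R^d$ with finite first moments are the marginals of a martingale if and only if they are in convex order. This relation, written $\mu\le_c\nu$, means that $\int\varphi\,d\mu\le\int\varphi\,d\nu$ for all convex $\varphi$. The weak transport costs of Gozlan, Roberto, Samson and Tetali \cite{GRST} make this criterion quantitative. For a convex function $\theta$ on $\R^d$, the barycentric, or Marton, cost is
\[
C(x,p):=\theta(x-\bary p),\qquad \bary p:=\int y\,dp(y),
\]
with $C(x,p):=+\infty$ if the probability measure $p$ has no first moment. Let $V_\theta(\mu,\nu)$ be the infimum of $\int C(x,\gamma_x)\,d\mu(x)$ over the couplings $\bg$ of $\mu$ and $\nu$, where $(\gamma_x)$ is the disintegration of $\bg$ along its first marginal. Let $\cT_\theta$ be the classical transport cost associated with $\theta(x-y)$. Under suitable moment conditions,
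\begin{equation}\label{balanced}
V_\theta(\mu,\nu)=\min_{\eta\le_c\nu}\cT_\theta(\mu,\eta)=\min_{\mu\le_c\zeta}\cT_\theta(\zeta,\nu),
\end{equation}
see \cite{ACJ,BBP,GJ}. These are the \emph{backward} and \emph{forward projection formulas}. For quadratic $\theta$, the Brenier--Strassen theorem of Gozlan and Juillet \cite{GJ} (see also \cite{BBP}) says that the backward projection is unique, and is the image of $\mu$ under the $1$-Lipschitz gradient of a convex function. Strictly convex costs are treated in \cite{BPRS}, and other orders in \cite{CGK,KR,Pra}.

A second extension of optimal transport is due to Liero, Mielke and Savar\'e \cite{LMS}, who penalize the marginals instead of prescribing them. In this paper an \emph{entropy function} is a convex, lower semi-continuous $F:[0,\infty)\to[0,\infty]$ which is finite at some $s>0$ and satisfies $F(s)/s\to\infty$ as $s\to\infty$. We put $\cF(\gamma\vert\mu):=\int F(d\gamma/d\mu)\,d\mu$ if $\gamma\ll\mu$, and $\cF(\gamma\vert\mu):=+\infty$ otherwise. For two entropy functions $F_1,F_2$ and finite measures $\mu,\nu$, the optimal entropy transport cost is
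\[
\ET_\theta(\mu,\nu):=\inf_{\bg}\bigg\{\cF_1(\gamma_1\vert\mu)+\cF_2(\gamma_2\vert\nu)+\int\theta(x-y)\,d\bg\bigg\}.
\]
Here $\bg$ runs over the finite nonnegative measures on $\R^d\times\R^d$, and $\gamma_1,\gamma_2$ are its marginals. Chung and Trinh \cite{CT} combined the two theories. With Marton's cost, their weak optimal entropy transport (WOET) problem reads
\begin{equation}\label{WOET}
\cE_\theta(\mu,\nu):=\inf_{\bg}\bigg\{\cF_1(\gamma_1\vert\mu)+\cF_2(\gamma_2\vert\nu)+\int C(x,\gamma_x)\,d\gamma_1(x)\bigg\}.
\end{equation}
They proved a duality formula and showed that, on a compact convex set, the dual potentials may be taken convex.

In the balanced case, convex potentials go hand in hand with \eqref{balanced}. This leads to our question: \emph{is $\cE_\theta$ still a projection of $\ET_\theta$, and if so, for which order?} Applying \eqref{balanced} to the marginals of a plan does not answer it, since these marginals are unknown. We ask for a set of measures which depends on $\nu$, but not on $\mu$ or $\theta$.

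We first fix some notation. Let $\cM$ be the set of finite nonnegative Borel measures on $\R^d$, and $\cM_c$ the subset of those with compact support. We write $\mu(f):=\int f\,d\mu$, $|\mu|:=\mu(1)$ and $F^*(u):=\sup_{s\ge0}(su-F(s))$. Throughout, $\theta:\R^d\to[0,\infty]$ is convex, lower semi-continuous, not identically $+\infty$, and $\theta(z)/|z|\to\infty$ as $|z|\to\infty$. For $\eta,\nu\in\cM$ and $1<q<\infty$ we define
\begin{align*}
\eta\preceq_q\nu\ &\iff\ \eta(\varphi^q)\le\nu(\varphi^q)\ \text{ for all convex }\varphi:\R^d\to[0,\infty),\\
\eta\preceq_\infty\nu\ &\iff\ \eta(e^\varphi)\le\nu(e^\varphi)\ \text{ for all convex }\varphi:\R^d\to\R.
\end{align*}
We call $\preceq_\infty$ the \emph{log-convex order}. Each of these relations implies $|\eta|\le|\nu|$. For compactly supported measures of equal mass they all reduce to $\le_c$.

Our first result identifies the entropies for which \eqref{balanced} survives.

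\begin{theorem}\label{T1}
Let $d\ge1$.
\begin{enumerate}
\item For an entropy function $F_2$ and $\kappa\in\R$, the following are equivalent.
\begin{enumerate}
\item For every $\nu\in\cM_c$ there is a set $B(\nu)\subset\cM_c$ such that
\begin{equation}\label{backward}
\cE_\theta(\mu,\nu)=\inf_{\eta\in B(\nu)}\big\{\ET_\theta(\mu,\eta)+\kappa(|\nu|-|\eta|)\big\}
\end{equation}
for all $F_1$, all $\theta$ and all $\mu\in\cM_c$.
\item $F_2^*+\kappa=\max\{\Phi_0,m\}$, where $m\in[-\infty,\infty)$ and $\Phi_0(u)$ is one of
\begin{equation}\label{list}
c(u-u_0),\qquad c(u-u_0)_+^q,\qquad ce^{bu},
\end{equation}
with $b,c>0$, $u_0\in\R$ and $1<q<\infty$.
\end{enumerate}
In these three cases one can take for $B(\nu)$ the set of $\eta\in\cM_c$ with $\eta\le_c\nu$, $\eta\preceq_q\nu$ and $\eta\preceq_\infty\nu$, respectively, and the infimum is then attained.
\item Let $F_1$ be an entropy function. There is a function $K:\cM_c\times\cM_c\to(-\infty,\infty]$ such that
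\begin{equation}\label{forward}
\cE_\theta(\mu,\nu)=\inf_{\zeta\in\cM_c}\big\{K(\mu,\zeta)+\ET_\theta(\zeta,\nu)\big\}
\end{equation}
for all $F_2$, all $\theta$ and all $\mu,\nu\in\cM_c$ if and only if $F_1$ is finite at exactly one point.
\end{enumerate}
\end{theorem}

Up to affine terms and a positive factor, the functions \eqref{list} correspond to a hard constraint, to $F_2(s)=s^p$ with $1/p+1/q=1$, and to $F_2(s)=s\log s$. In the last two cases $\kappa=F_2(0)$ is the price of discarding a unit of mass. Truncating $\Phi_0$ at a level $m>\inf\Phi_0$ replaces an initial arc of the graph of $F_2$ by a tangent segment. The convex order itself is therefore almost never the right one.

\begin{corollary}\label{C1}
Formula \eqref{backward} holds with $B(\nu)=\{\eta\in\cM_c:\eta\le_c\nu\}$, for all $F_1,\theta,\mu,\nu$, if and only if $F_2$ is affine on its domain and this domain is $\{c\}$ or $[0,c]$ for some $c>0$.
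\end{corollary}

For the logarithmic entropy we can remove compactness and describe the optimizers. Let $\Gamma$ be the set of lower semi-continuous convex functions $\varphi:\R^d\to(-\infty,\infty]$ which are not identically $+\infty$. Put
\[
Q\varphi(x):=\inf_{y\in\R^d}\{\varphi(y)+\theta(x-y)\}.
\]
If $\theta$ is finite and strictly convex, this infimum is attained at a unique point $T_\varphi(x)$. The Laplace transform of $\nu\in\cM$ and its domain are
\[
\widehat\nu(a):=\int e^{a\cdot y}\,d\nu(y),\qquad \cD_\nu:=\{a\in\R^d:\widehat\nu(a)<\infty\}.
\]

\begin{theorem}\label{T2}
Let $F_1(s)=F_2(s)=s\log s-s+1$, let $\theta$ be finite and strictly convex, and let $\mu,\nu\in\cM$ be nonzero. Then $J(\varphi):=\mu(e^{-Q\varphi})+\nu(e^\varphi)$ attains its minimum on $\Gamma$. Let $\varphi$ be any minimizer, and put $u:=Q\varphi$ and $T:=T_\varphi$.
\begin{enumerate}
\item We have
\[
\cE_\theta(\mu,\nu)=|\mu|+|\nu|-J(\varphi)=\min_{\eta\preceq_\infty\nu}\big\{\ET_\theta(\mu,\eta)+|\nu|-|\eta|\big\}.
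\]
\item The last minimum is attained only at $\bar\eta:=T_\sharp\big(e^{-u-\varphi\circ T}\mu\big)$, and the only optimal plan for $\ET_\theta(\mu,\bar\eta)$ is $(\mathrm{id},T)_\sharp(e^{-u}\mu)$. If $\theta(z)=|z|^2/2$, then $T$ is the gradient of a convex function, it is $1$-Lipschitz, and $x-T(x)\in\cD_\nu$ for every $x$.
\item A measure $\bg$ is optimal for \eqref{WOET} if and only if $\gamma_1=e^{-u}\mu$, $\gamma_2=e^{\varphi}\nu$, and for $\mu$-a.e.\ $x$
\[
\bary\gamma_x=T(x),\qquad \gamma_x(\varphi)=\varphi(T(x)).
\]
\item If $\cD_\nu$ is open, then \eqref{WOET} has a minimizer. On the other hand, if some boundary point $a$ of $\cD_\nu$ satisfies $\int(1+|y|)e^{a\cdot y}d\nu(y)<\infty$, then there is $x\in\R^d$ such that the problem $\cE_\theta(\delta_x,\nu)$ has no minimizer.
\end{enumerate}
\end{theorem}

Part (4) rests on a Strassen theorem for the log-convex order, which also needs no integrability.

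\begin{theorem}\label{T3}
Let $\eta,\nu\in\cM$. Then $\eta\preceq_\infty\nu$ if and only if there is a Borel family $(k_x)_{x\in\R^d}$ in $\cM$ such that $\int k_x\,d\eta(x)\le\nu$ and, for $\eta$-a.e.\ $x$,
\begin{equation}\label{kernel}
\int e^{a\cdot(y-x)}\,dk_x(y)\ge1\quad\text{for all }a\in\cD_\nu.
\end{equation}
\end{theorem}

If $k_x$ is a probability measure and $\cD_\nu=\R^d$, then \eqref{kernel} says exactly that $\bary k_x=x$. In general the kernel may move the barycenter, and it pays for this with additional mass.

\begin{remark}
To our knowledge, no projection formula was known for (WOET) problems. The closest results are those of \cite{BBP,BPRS,GJ}, in which the masses are equal and moments are assumed, and those of Chon\'e, Gozlan and Kramarz \cite{CGK}. The latter authors use unnormalized kernels with a prescribed second marginal. On compact sets, they obtain a Strassen theorem and a projection formula for the order generated by positively homogeneous convex functions.

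For compactly supported measures, Theorem \ref{T3} is an instance of the balayage theory of cones stable under maxima \cite{Mey}. For finitely supported measures it amounts to a known duality for AM/GM certificates \cite{CS,MCW}, see Example \ref{E-SAGE}. The new point is that no assumption is needed once the test directions are restricted to $\cD_\nu$. The conditions in Theorem \ref{T2}(4) are familiar from exponential families \cite{Bar}, and the loss of minimizers is of the kind found by Csisz\'ar \cite{Cs} for $I$-projections. We do not decide existence when $\cD_\nu$ satisfies neither condition.
\end{remark}

The proofs go as follows. The dual problem involves $\nu$ only through the integrals of the functions $(F_2^*+\kappa)\circ\varphi$, with $\varphi$ convex. If these functions form a convex cone, a minimax argument gives \eqref{backward}. Conversely, a Legendre transform in $\mu$ shows that \eqref{backward} forces a local version of this cone property. This yields a functional equation like the one that characterizes homogeneous means \cite[Chapter III]{HLP}. On $\R^d$ the cost $C$ is not weakly lower semi-continuous, so the duality theorem of \cite{CT} does not apply directly. We construct a dual optimizer by compactness, and obtain the projection from the variations $e^\varphi+te^\psi$, which preserve log-convexity.

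Section 2 collects the facts that we use. Section 3 contains the proofs, and Section 4 gives examples.

\section{Preliminaries}

We write $\iota_A$ for the function equal to $0$ on $A$ and to $+\infty$ elsewhere. For a compact set $X$, the spaces $\cM(X)$ and $\cP(X)$ of finite and of probability measures on $X$ carry the weak topology. We use standard convex analysis as in \cite{R}.

Let $F$ be an entropy function. Then $F^*$ is finite, convex and nondecreasing, and it tends to $+\infty$ at $+\infty$. Moreover $s\in\partial F^*(u)$ if and only if $s\geq 0$ and $F(s)+F^*(u)=su$. Consequently, for $\eta\in\cM_c$ and continuous $\psi$,
\begin{equation}\label{conj}
\sup_{\gamma\in\cM_c}\{\gamma(\psi)-\cF(\gamma\vert\eta)\}=\eta(F^*(\psi)).
\end{equation}
Let $\Phi=F^*+\kappa$ and $m=\inf\Phi$. Then $\Phi$ is an increasing homeomorphism from $\{\Phi>m\}$ onto $(m,\infty)$, and its subgradients on $\{\Phi>m\}$ are positive. Its inverse, denoted by $G$, is concave and tends to $+\infty$ at $+\infty$.

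A plan of finite cost has $\gamma_1\ll\mu$ and $\gamma_2\ll\nu$. Hence for $\mu,\nu\in\cM_c$ we may work in any compact convex set containing their supports. Jensen's inequality gives $\cE_\theta\le\ET_\theta$. If $\ET_\theta(\mu,\nu)$ is finite, then it is attained \cite[Theorem 3.3]{LMS}.

\begin{lemma}[{\cite[Theorem 1 and Corollary 1]{CT}}]\label{L-CT}
Let $X\subset\R^d$ be compact and convex, and let $\mu,\nu\in\cM(X)$. For $f,\psi\in C(X)$ put $D(f,\psi):=-\mu(F_1^*(-f))-\nu(F_2^*(\psi))$. Then $\cE_\theta(\mu,\nu)$ is the supremum of $D$ over the pairs satisfying
\begin{equation}\label{weakpair}
f(x)\le p(\psi)+\theta(x-\bary p)\quad\text{for all }x\in X,\ p\in\cP(X),
\end{equation}
and $\ET_\theta(\mu,\nu)$ is the supremum of $D$ over the pairs satisfying
\begin{equation}\label{strongpair}
f(x)\le\psi(y)+\theta(x-y)\quad\text{for all }x,y\in X.
\end{equation}
\end{lemma}

By Jensen's inequality, \eqref{strongpair} implies \eqref{weakpair} when $\psi$ is convex.

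We use the minimax theorem \cite{Fan} in the following form. Let $B$ be a compact convex subset of a Hausdorff topological vector space and let $Y$ be a convex set. If $L:B\times Y\to\R$ is convex and lower semi-continuous in the first variable and concave in the second, then $\min_B\sup_YL=\sup_Y\min_BL$.

The function $Q\varphi$ is finite and convex whenever $\varphi$ is finite and convex. The same holds for every $\varphi\in\Gamma$ if $\theta$ is finite. If $\theta$ is also strictly convex, then $T_\varphi$ is continuous, and the sum rule for subdifferentials gives
\begin{equation}\label{subgrad}
\partial\varphi(T_\varphi(x))\cap\partial\theta(x-T_\varphi(x))\ne\varnothing\quad\text{for every }x.
\end{equation}
We shall often use that if $\nu(e^\varphi)<\infty$, then every affine minorant of $\varphi$ has its slope in $\cD_\nu$. Finally, each $\varphi\in\Gamma$ is an increasing limit of finite convex functions. So $\eta\preceq_\infty\nu$ implies $\eta(e^\varphi)\le\nu(e^\varphi)$ for all $\varphi\in\Gamma$.

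\section{Projection formulas for weak optimal entropy transport}

We begin with a variant of the duality formula in \cite[Example 5]{CT}, in which the potentials are defined on the whole space.

\begin{lemma}\label{L-dual}
For $\mu,\nu\in\cM_c$,
\[
\cE_\theta(\mu,\nu)=\sup\big\{-\mu(F_1^*(-Q\varphi))-\nu(F_2^*(\varphi)):\ \varphi:\R^d\to\R\text{ convex}\big\}.
\]
\end{lemma}

\begin{proof}
Let $X$ be a compact convex set containing the supports. For convex $\varphi$ the pair $(Q\varphi,\varphi)$ satisfies \eqref{weakpair}, which gives the inequality $\ge$.

Conversely, let $(f,\psi)$ satisfy \eqref{weakpair}, and let $\varepsilon>0$ and $x\in X$. Write $\theta(z)=\sup_a\{a\cdot z-\theta^*(a)\}$, where $\theta^*$ is finite. The minimax theorem on $\cP(X)\times\R^d$ provides $a$ such that
\[
a\cdot x-\theta^*(a)+\min_{y\in X}\{\psi(y)-a\cdot y\}>f(x)-\varepsilon.
\]
The affine function $\ell(y'):=a\cdot y'+\min_{y\in X}\{\psi(y)-a\cdot y\}$ is at most $\psi$ on $X$, and $Q\ell=\ell-\theta^*(a)>f-\varepsilon$ near $x$. By compactness, the maximum $\varphi$ of finitely many such functions satisfies $\varphi\le\psi$ and $Q\varphi\ge f-\varepsilon$ on $X$. As $F_1^*$ and $F_2^*$ are continuous and nondecreasing, the result follows from Lemma \ref{L-CT}.
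\end{proof}

\begin{lemma}\label{L-suff}
In Theorem \ref{T1}(1), condition (b) implies (a), with the stated sets $B(\nu)$ and with an attained infimum.
\end{lemma}

\begin{proof}
Put $\Phi:=F_2^*+\kappa=\max\{\Phi_0,m\}$ and
\[
\cH:=\{\Phi_0\circ\varphi:\ \varphi:\R^d\to\R\text{ convex}\}.
\]
According to the case, $\cH$ consists of the convex functions, of the $q$-th powers of nonnegative convex functions, or of the positive log-convex functions. It contains the positive constants and is stable under multiplication by them. It is also stable under sums, because $(s^q+t^q)^{1/q}$ on $[0,\infty)^2$ and $\log(e^s+e^t)$ on $\R^2$ are convex and nondecreasing in each variable. The stated set $B(\nu)$ consists of the $\eta\in\cM_c$ with $\eta(h)\le\nu(h)$ for all $h\in\cH$.

If $\varphi$ is convex then $\Phi\circ\varphi\in\cH$, since truncating $\Phi_0$ amounts to replacing $\varphi$ by its maximum with a constant. Thus, for $\eta\in B(\nu)$, Lemma \ref{L-dual} gives
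\begin{equation}\label{mono}
\cE_\theta(\mu,\nu)-\kappa|\nu|\le\cE_\theta(\mu,\eta)-\kappa|\eta|\le\ET_\theta(\mu,\eta)-\kappa|\eta|.
\end{equation}

For the reverse inequality, fix a compact convex set $X$ containing the supports of $\mu$ and $\nu$. The set $B:=B(\nu)\cap\cM(X)$ is convex and compact, and it contains $\nu$. For $g\in C(X)$ define
\[
P(g):=\inf\{\nu(h):h\in\cH,\ h\ge g\text{ on }X\}.
\]
The functional $P$ is finite and sublinear, and $P(g)\le0$ when $g\le0$. Hence the linear functionals dominated by $P$ are positive, and they are exactly the elements of $B$. The Hahn--Banach theorem gives $P(g)=\max_{\eta\in B}\eta(g)$. By Lemma \ref{L-CT} and the minimax theorem,
\begin{equation}\label{minimax}
\min_{\eta\in B}\big\{\ET_\theta(\mu,\eta)-\kappa|\eta|\big\}=\sup_{(f,\psi)}\big\{-\mu(F_1^*(-f))-P(\Phi(\psi))\big\},
\end{equation}
where $(f,\psi)$ runs over the pairs satisfying \eqref{strongpair}.

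Fix such a pair and $h\in\cH$ with $h\ge\Phi(\psi)$ on $X$. Write $h=\Phi_0(\varphi)$ with $\varphi$ convex, choosing $\varphi\ge u_0$ in the second case of \eqref{list}. Then $\varphi\ge\psi$ and $\Phi(\varphi)=h$ on $X$. So $(f,\varphi)$ satisfies \eqref{strongpair}, hence \eqref{weakpair}, and Lemma \ref{L-CT} yields
\[
-\mu(F_1^*(-f))-\nu(h)\le\cE_\theta(\mu,\nu)-\kappa|\nu|.
\]
Therefore \eqref{minimax} is at most $\cE_\theta(\mu,\nu)-\kappa|\nu|$. Together with \eqref{mono}, this proves the lemma.
\end{proof}

In the next two lemmas, $\Phi:=F_2^*+\kappa$, $m:=\inf\Phi$, and $G:(m,\infty)\to\R$ is the inverse of $\Phi$.

\begin{lemma}\label{L-cone}
Assume condition (a) of Theorem \ref{T1}(1). Let $\varphi_1,\varphi_2:\R^d\to\R$ be convex, let $\lambda_1,\lambda_2\ge0$, and put $h:=\lambda_1\Phi(\varphi_1)+\lambda_2\Phi(\varphi_2)$. Then $G\circ h$ is convex on every segment on which $h>m$.
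\end{lemma}

\begin{proof}
We use \eqref{backward} with $F_1=\iota_{\{1\}}$ and $\theta=\iota_{\{0\}}$. Then $\ET_\theta(\mu,\eta)=\cF_2(\mu\vert\eta)$, while $\cE_\theta(\mu,\nu)$ is the infimum of $\cF_2(\gamma_2\vert\nu)$ over the martingale plans with first marginal $\mu$. By \eqref{backward} and \eqref{conj}, for continuous $\psi$,
\begin{equation}\label{N}
N_\nu(\psi):=\sup_{\mu\in\cM_c}\big\{\mu(\psi)-\cE_\theta(\mu,\nu)+\kappa|\nu|\big\}=\sup_{\eta\in B(\nu)}\eta(\Phi(\psi)).
\end{equation}
If $\varphi$ is convex, then $\mu(\varphi)\le\gamma_2(\varphi)$ for each martingale plan, so \eqref{conj} gives $N_\nu(\varphi)\le\nu(\Phi(\varphi))$. Thus
\begin{equation}\label{dom}
\eta(\Phi(\varphi))\le\nu(\Phi(\varphi))\quad\text{for all }\eta\in B(\nu)\text{ and all convex }\varphi.
\end{equation}

Let $S=[x,y]$, with $x\neq y$, be a segment on which $h>m$. Let $\psi$ be a continuous extension of $G\circ h$ from $S$ to $\R^d$. Choose $s_x\in\partial\Phi(\psi(x))$ and $s_y\in\partial\Phi(\psi(y))$, which are positive, and put
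\[
\nu:=s_x^{-1}\delta_x+s_y^{-1}\delta_y.
\]
Taking $\varphi=n\operatorname{dist}(\cdot,S)$ in \eqref{dom} and letting $n\to\infty$, we see that every $\eta\in B(\nu)$ is concentrated on $S$. Hence \eqref{N} and \eqref{dom} give
\[
N_\nu(\psi)=\sup_{\eta\in B(\nu)}\eta(h)\le\nu(h)=\nu(\Phi(\psi)).
\]
Now let $z:=(x+y)/2$. The plan $\delta_z\otimes(\delta_x+\delta_y)$ shows that
\[
\cE_\theta(2\delta_z,\nu)\le F_2(s_x)/s_x+F_2(s_y)/s_y.
\]
Since $\Phi(\psi(x))=s_x\psi(x)-F_2(s_x)+\kappa$, and similarly at $y$, we obtain
\[
N_\nu(\psi)\ge2\psi(z)-\psi(x)-\psi(y)+\nu(\Phi(\psi)).
\]
Therefore $2\psi(z)\le\psi(x)+\psi(y)$. The same argument applies to every subsegment, and $G\circ h$ is continuous, so it is convex on $S$.
\end{proof}

\begin{lemma}\label{L-nec}
In Theorem \ref{T1}(1), condition (a) implies (b).
\end{lemma}

\begin{proof}
For $\lambda>0$ let $I_\lambda:=G(\{v:v>m,\ \lambda v>m\})$, an open interval. The map $S_\lambda(u):=G(\lambda\Phi(u))$ is an increasing bijection from $I_\lambda$ onto $I_{1/\lambda}$, with inverse $S_{1/\lambda}$. Lemma \ref{L-cone}, with $\varphi_1(x)=x_1$ and $\lambda_2=0$, shows that both maps are convex. The inverse of an increasing convex function is concave, so $S_\lambda$ is affine. Thus there are constants $\alpha_\lambda,\beta_\lambda$ such that
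\[
G(\lambda v)=\alpha_\lambda G(v)+\beta_\lambda\quad\text{whenever }v>m\text{ and }\lambda v>m.
\]
Let $g$ be the right derivative of $G$, which is positive and nonincreasing. For such $v$, the ratio $g(\lambda v)/g(v)$ depends only on $\lambda$. So the monotone function $t\mapsto\log g(e^t)$, considered for $e^t>\max\{m,0\}$, has increments which depend only on the step. It is therefore affine, that is,
\[
g(v)=c'v^{-\sigma}\quad\text{for }v>\max\{m,0\},
\]
with $c'>0$ and $\sigma\ge0$. Since $G(v)\to\infty$ as $v\to\infty$, we have $\sigma\le1$.

Suppose that $m\ge0$. Integrating, we find that on $\{\Phi>m\}$ the function $\Phi$ equals the first, second or third function in \eqref{list}, according as $\sigma=0$, $0<\sigma<1$ or $\sigma=1$. In the second case $q=1/(1-\sigma)$. Elsewhere $\Phi=m$, so (b) holds.

Suppose that $m<0$. Then $g$ is bounded near $0$, so $\sigma=0$ and $\Phi$ is affine on $[G(0),\infty)$. Apply Lemma \ref{L-cone} with $\varphi_1(x)=x_1$, $\lambda_1=1$, and a constant $\varphi_2$ for which $\Phi(\varphi_2)<0$. It shows that for every $t\ge0$ the function $u\mapsto G(\Phi(u)-t)$ is convex where it is defined. Restricting to $u>G(0)$, we see that $G$ is convex on $(\max\{m,-t\},\infty)$. As $t$ is arbitrary and $G$ is concave, $G$ is affine. So (b) holds with the first function in \eqref{list}.
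\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Part (1) follows from Lemmas \ref{L-suff} and \ref{L-nec}. We prove part (2).

Assume \eqref{forward}, and take $F_2=\iota_{\{1\}}$, $\theta=\iota_{\{0\}}$ and $\mu=\delta_0$. Then $\ET_\theta(\zeta,\nu)=\cF_1(\nu\vert\zeta)$. Moreover, $\cE_\theta(\delta_0,\nu)$ equals $F_1(|\nu|)$ if $\int y\,d\nu=0$, and $+\infty$ otherwise. By \eqref{conj}, for continuous $\psi$,
\[
N(\psi):=\sup_{\nu\in\cM_c}\{\nu(\psi)-\cE_\theta(\delta_0,\nu)\}=\sup_{\zeta\in\cM_c}\{\zeta(F_1^*(\psi))-K(\delta_0,\zeta)\}.
\]
Fix $u$ with $F_1^*(u)>\inf F_1^*$, and define a continuous function $\psi\ge u$ by
\[
2F_1^*(\psi(x))=F_1^*(u+x_1)+F_1^*(u-x_1).
\]
The first expression for $N$ gives $N(u\pm x_1)=F_1^*(u)$. The second then gives $N(\psi)\le F_1^*(u)$. Let $s\in\partial F_1^*(u)$, so that $s>0$. Testing with $\nu=\frac s2(\delta_{te_1}+\delta_{-te_1})$, we get
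\[
s\psi(te_1)-F_1(s)\le F_1^*(u)=su-F_1(s).
\]
Hence $F_1^*(u+t)+F_1^*(u-t)\le2F_1^*(u)$ for all $t$. So the convex function $F_1^*$ is affine, which means that $F_1$ is finite at only one point.

Conversely, suppose that $F_1$ is finite only at $c>0$. We check \eqref{forward} with $K(\mu,\zeta)=0$ if $\mu\le_c\zeta$ and $K(\mu,\zeta)=+\infty$ otherwise, by the argument known from the balanced case. Let $\bg$ have finite cost in \eqref{WOET}, and let $\bp$ be its image under $(x,y)\mapsto(y+x-\bary\gamma_x,y)$. Then $\zeta:=\pi_1/c$ satisfies $\mu\le_c\zeta$, and the cost of $\bp$ in $\ET_\theta(\zeta,\nu)$ equals the cost of $\bg$. In the other direction, let $\mu\le_c\zeta$ and let $\bp$ have finite cost in $\ET_\theta(\zeta,\nu)$. Take a martingale kernel $(p_x)$ from $\mu$ to $\zeta$ \cite{Str}. The plan with $\gamma_1=c\mu$ and $\gamma_x=\int\pi_z\,dp_x(z)$ has second marginal $\pi_2$, and by Jensen's inequality its cost is at most that of $\bp$.
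\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
The entropies described there are those with $F_2^*(u)=\max\{c(u-u_0),m\}$ for some $u_0$ and some $m\in[-\infty,\infty)$. They satisfy the formula by Theorem \ref{T1}. Conversely, $\eta\le_c\nu$ implies $|\eta|=|\nu|$, so if the formula holds, it holds for every $\kappa$. Choose $\kappa$ with $\inf F_2^*+\kappa<0$. Then only the first function in \eqref{list} is possible.
\end{proof}

We now turn to the logarithmic entropy and to measures with unbounded support.

\begin{proof}[Proof of Theorem \ref{T3}]
Suppose that the kernel exists, and let $\varphi$ be a finite convex function with $\nu(e^\varphi)<\infty$. Any $a\in\partial\varphi(x)$ belongs to $\cD_\nu$, so \eqref{kernel} gives $k_x(e^\varphi)\ge e^{\varphi(x)}$. Integrating in $x$, we get $\eta(e^\varphi)\le\nu(e^\varphi)$.

Conversely, let $\eta\preceq_\infty\nu$. Let $\Pi$ be the set of nonnegative measures $\bp$ on $\R^d\times\R^d$ with $\pi_2\le\nu$. It is convex and compact in the vague topology. For $a\in\cD_\nu$ and a continuous $g\ge0$ with compact support, put
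\[
L_{g,a}(\bp):=\int g(x)e^{a\cdot(y-x)}\,d\bp(x,y)-\eta(g).
\]
This affine function is continuous on $\Pi$. Indeed, the contribution of $\{|y|>R\}$ is at most a constant times $\int_{|y|>R}e^{a\cdot y}d\nu$, uniformly in $\bp\in\Pi$.

We claim that some $\bp\in\Pi$ satisfies $L_{g,a}(\bp)\ge0$ for all $(g,a)$. Otherwise, by compactness, finitely many of these inequalities are incompatible. By the minimax theorem, and after multiplying the functions $g$ by nonnegative constants, there are pairs $(g_j,a_j)$, $1\le j\le n$, such that
\begin{equation}\label{sep}
\max_{\bp\in\Pi}\sum_{j=1}^nL_{g_j,a_j}(\bp)<0.
\end{equation}
The $g_j$ are not all zero. Hence
\[
H(y):=\sup_{x\in\R^d}\sum_{j=1}^ng_j(x)e^{a_j\cdot(y-x)}
\]
is finite, positive and log-convex. Taking $x=y$ shows that $H\ge\sum_jg_j$. For $\varepsilon>0$, choose a Borel map $y\mapsto x(y)$ which attains the supremum up to $\varepsilon$, for instance the first suitable point of a dense sequence. The image of $\nu$ under $y\mapsto(x(y),y)$ belongs to $\Pi$. So the maximum in \eqref{sep} is at least
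\[
\nu(H)-\sum_j\eta(g_j)\ge\eta(H)-\sum_j\eta(g_j)\ge0.
\]
This contradiction proves the claim.

For such a $\bp$, let $\pi_1=\rho\eta+\pi_1^\perp$ be the Lebesgue decomposition, and put
\[
k_x:=\rho(x)\pi_x,\qquad f_x(a):=\int e^{a\cdot(y-x)}dk_x(y).
\]
Then $\int k_x\,d\eta\le\pi_2\le\nu$. Fix $a\in\cD_\nu$. The Radon measure $\big(\int e^{a\cdot(y-x)}d\pi_x(y)\big)\pi_1(dx)$ dominates $\eta$, and hence so does its absolutely continuous part. Thus $f_x(a)\ge1$ for $\eta$-a.e.\ $x$. Also $f_x(a)<\infty$ for $\eta$-a.e.\ $x$, because $\int e^{a\cdot x}f_x(a)\,d\eta\le\widehat\nu(a)$.

Apply this to a countable dense subset of the relative interior $\operatorname{ri}\cD_\nu$. As $f_x$ is convex, we get that for $\eta$-a.e.\ $x$
\begin{equation}\label{finite}
1\le f_x<\infty\quad\text{on }\operatorname{ri}\cD_\nu.
\end{equation}
Finally, let $a\in\cD_\nu$ and $a_0\in\operatorname{ri}\cD_\nu$. For $0<t<1$,
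\[
1\le f_x((1-t)a+ta_0)\le(1-t)f_x(a)+tf_x(a_0).
\]
Letting $t\to0$ gives \eqref{kernel}.
\end{proof}

In the rest of this section we assume the hypotheses of Theorem \ref{T2}, and we write $\KL$ for $\cF_1=\cF_2$. Recall that $\KL(\gamma\vert\mu)\ge0$, with equality only if $\gamma=\mu$. The next identity is an exact form of weak duality, in the spirit of the optimality conditions of \cite{LMS}. We give the proof because the potentials need not be integrable.

\begin{lemma}\label{L-gap}
Let $\eta\in\cM$, $\varphi\in\Gamma$ and $u=Q\varphi$, with $\mu(e^{-u})+\eta(e^\varphi)<\infty$. Let $\bg$ be a finite measure on $\R^d\times\R^d$. Let either $c(x,y):=\theta(x-y)$, or $c(x,y):=\theta(x-\bary\gamma_x)$, where in the second case $\gamma_x$ has a first moment for $\gamma_1$-a.e.\ $x$. Put
\[
\Delta(x):=\int\big(c(x,y)-u(x)+\varphi(y)\big)\,d\gamma_x(y).
\]
Then $\Delta\ge0$, and
\begin{multline}\label{gap}
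\KL(\gamma_1\vert\mu)+\KL(\gamma_2\vert\eta)+\bg(c)=|\mu|+|\eta|-\mu(e^{-u})-\eta(e^\varphi)\\
+\KL(\gamma_1\vert e^{-u}\mu)+\KL(\gamma_2\vert e^\varphi\eta)+\gamma_1(\Delta).
\end{multline}
In the first case, $\Delta(x)=0$ if and only if $\gamma_x=\delta_{T_\varphi(x)}$. In the second case, $\Delta(x)=0$ if and only if $\bary\gamma_x=T_\varphi(x)$ and $\gamma_x(\varphi)=\varphi(T_\varphi(x))$.
\end{lemma}

\begin{proof}
In the first case the integrand defining $\Delta$ is nonnegative and vanishes only at $y=T_\varphi(x)$. In the second case its negative part is $\gamma_x$-integrable, since $\varphi$ has an affine minorant. With $b=\bary\gamma_x$, Jensen's inequality gives
\[
\Delta(x)\ge\varphi(b)+\theta(x-b)-u(x)\ge0.
\]
The assertions on $\Delta$ follow.

The measures $e^{-u}\mu$ and $e^\varphi\eta$ are equivalent to $\mu$ and $\eta$, respectively. So both sides of \eqref{gap} are infinite unless $\gamma_1=\sigma_1\mu$ and $\gamma_2=\sigma_2\eta$ for some densities $\sigma_1,\sigma_2$. For finite measures $\gamma=\sigma\lambda$ and $\lambda$, the negative part of $\log\sigma$ is $\gamma$-integrable, and
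\[
\KL(\gamma\vert\lambda)=\gamma(\log\sigma)-|\gamma|+|\lambda|.
\]
Now integrate the $\bg$-a.e.\ identity
\begin{multline*}
\log\sigma_1(x)+\log\sigma_2(y)+c(x,y)\\
=(\log\sigma_1+u)(x)+(\log\sigma_2-\varphi)(y)+\big(c(x,y)-u(x)+\varphi(y)\big),
\end{multline*}
first against $\gamma_x$ and then against $\gamma_1$. At both stages each of the six terms has an integrable negative part. So the integrals may be separated, and we obtain \eqref{gap}.
\end{proof}

\begin{lemma}\label{L-attain}
The functional $J$ attains its minimum on $\Gamma$, and
\[
\cE_\theta(\mu,\nu)=|\mu|+|\nu|-\min_\Gamma J.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{L-gap},
\begin{equation}\label{weakdual}
\cE_\theta(\mu,\nu)\ge|\mu|+|\nu|-J(\psi)\quad\text{for all }\psi\in\Gamma.
\end{equation}
Let $\mu_n,\nu_n$ be the restrictions of $\mu,\nu$ to the ball $B_n$ of radius $n$ about the origin, and let $J_n$ be the corresponding functional. Using a plan for $(\mu_n,\nu_n)$ as a plan for $(\mu,\nu)$, we get
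\[
\cE_\theta(\mu,\nu)\le\cE_\theta(\mu_n,\nu_n)+|\mu-\mu_n|+|\nu-\nu_n|.
\]
Since $F_i^*(u)=e^u-1$, Lemma \ref{L-dual} provides finite convex functions $\varphi_n$ such that
\begin{equation}\label{trunc}
\cE_\theta(\mu,\nu)\le|\mu|+|\nu|-J_n(\varphi_n)+1/n.
\end{equation}
As $\cE_\theta\ge0$, we have $J_n(\varphi_n)\le A:=|\mu|+|\nu|+1$.

Fix $n_0$ with $\mu_{n_0}\ne0$ and $\nu_{n_0}\ne0$. Let $y_0$ be the barycenter of $\nu_{n_0}/|\nu_{n_0}|$, and put $u_n:=Q\varphi_n$. For $n\ge n_0$, Jensen's inequality gives $|\nu_{n_0}|e^{\varphi_n(y_0)}\le A$. Together with the bound $\mu_{n_0}(e^{-u_n})\le A$, this yields
\[
u_n(x)\le\log\frac{A}{|\nu_{n_0}|}+\theta(x-y_0),\qquad \sup_{B_{n_0}}u_n\ge-\log\frac{A}{|\mu_{n_0}|}.
\]
These two bounds make the convex functions $u_n$ locally uniformly bounded. After passing to a subsequence, they converge locally uniformly to a finite convex function $v$. Define
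\[
\varphi(y):=\sup_{z\in\R^d}\{v(y+z)-\theta(z)\}.
\]
This function is convex and lower semi-continuous, and $Q\varphi\ge v$. From $u_n(y+z)-\theta(z)\le\varphi_n(y)$ we get $\varphi\le\liminf_n\varphi_n$. By Fatou's lemma,
\[
\mu(e^{-v})+\nu(e^\varphi)\le\liminf_nJ_n(\varphi_n)\le A.
\]
In particular $\varphi\in\Gamma$, and $J(\varphi)\le\liminf_nJ_n(\varphi_n)$. Now \eqref{trunc} gives $\cE_\theta(\mu,\nu)\le|\mu|+|\nu|-J(\varphi)$, and \eqref{weakdual} completes the proof.
\end{proof}

\begin{lemma}\label{L-variation}
Let $\varphi$ minimize $J$, and let $u,T,\bar\eta$ be as in Theorem \ref{T2}. Then $\bar\eta\preceq_\infty\nu$ and
\[
\bar\eta(e^\varphi)=\mu(e^{-u})=\nu(e^\varphi).
\]
\end{lemma}

\begin{proof}
The first equality follows from the definition of $\bar\eta$. The second holds because $t\mapsto J(\varphi+t)=e^{-t}\mu(e^{-u})+e^t\nu(e^\varphi)$ is minimal at $t=0$.

Let $\psi$ be a finite convex function with $\nu(e^\psi)<\infty$. For $t>0$, the function $\varphi_t:=\log(e^\varphi+te^\psi)$ belongs to $\Gamma$, and $\varphi_t\ge\varphi$. The inequality $J(\varphi)\le J(\varphi_t)$ reads
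\begin{equation}\label{var}
\int\frac{e^{-u}-e^{-Q\varphi_t}}{t}\,d\mu\le\nu(e^\psi),
\end{equation}
and the integrand is nonnegative. Fix $x$ and put $y_t:=T_{\varphi_t}(x)$. As $t\to0$,
\[
\varphi(y_t)+\theta(x-y_t)\le Q\varphi_t(x)\le\varphi_t(T(x))+\theta(x-T(x))\to u(x).
\]
The function $\varphi+\theta(x-\cdot)$ is lower semi-continuous and coercive, and its only minimizer is $T(x)$. Hence $y_t\to T(x)$. Since $\theta$ is continuous, also $\varphi(y_t)\to\varphi(T(x))$. Moreover,
\[
Q\varphi_t(x)=\varphi_t(y_t)+\theta(x-y_t)\ge u(x)+\log\big(1+te^{\psi(y_t)-\varphi(y_t)}\big).
\]
So the lower limit of the integrand in \eqref{var} is at least $e^{-u+\psi\circ T-\varphi\circ T}$. Fatou's lemma gives $\bar\eta(e^\psi)\le\nu(e^\psi)$. Taking $\psi=0$ shows in particular that $\bar\eta$ is finite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The existence of $\varphi$ and the first equality in (1) are in Lemma \ref{L-attain}. Part (3) follows from this equality and the second case of Lemma \ref{L-gap}, with $\eta=\nu$.

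Let $\eta\preceq_\infty\nu$, so that $\eta(e^\varphi)\le\nu(e^\varphi)<\infty$, and let $\bg$ be any plan. By the first case of Lemma \ref{L-gap}, the cost of $\bg$ in $\ET_\theta(\mu,\eta)$, increased by $|\nu|-|\eta|$, equals
\[
\cE_\theta(\mu,\nu)+\big(\nu(e^\varphi)-\eta(e^\varphi)\big)+\KL(\gamma_1\vert e^{-u}\mu)+\KL(\gamma_2\vert e^\varphi\eta)+\gamma_1(\Delta).
\]
The last four terms are nonnegative. By Lemma \ref{L-variation}, they vanish for $\eta=\bar\eta$ and $\bg=(\mathrm{id},T)_\sharp(e^{-u}\mu)$. This proves (1).

If $\eta$ attains the minimum and $\bg$ is optimal for $\ET_\theta(\mu,\eta)$, then the four terms vanish. This forces $\bg=(\mathrm{id},T)_\sharp(e^{-u}\mu)$ and $e^\varphi\eta=\gamma_2$. As $\varphi$ is finite $\eta$-a.e., we conclude that $\eta=\bar\eta$. If $\theta(z)=|z|^2/2$, then $T$ is the proximal map of $\varphi$. It is $1$-Lipschitz and is the gradient of the convex function $|x|^2/2-u(x)$ \cite{Mor}. By \eqref{subgrad}, $x-T(x)\in\partial\varphi(T(x))\subset\cD_\nu$. This proves (2).

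For (4), suppose first that $\cD_\nu$ is open. Let $(k_z)$ be the kernel constructed in the proof of Theorem \ref{T3} for $\bar\eta\preceq_\infty\nu$. By \eqref{subgrad} and \eqref{finite}, for $\bar\eta$-a.e.\ $z$ there is $a\in\partial\varphi(z)\subset\cD_\nu$, and $1\le f_z<\infty$ on $\cD_\nu$. Hence
\begin{equation}\label{chain}
k_z(e^\varphi)\ge e^{\varphi(z)}f_z(a)\ge e^{\varphi(z)}.
\end{equation}
Integrating and using Lemma \ref{L-variation}, we get
\[
\nu(e^\varphi)\ge\int k_z(e^\varphi)\,d\bar\eta(z)\ge\bar\eta(e^\varphi)=\nu(e^\varphi).
\]
So $\int k_z\,d\bar\eta=\nu$, and both inequalities in \eqref{chain} are equalities for $\bar\eta$-a.e.\ $z$. For such $z$ we have $f_z(a)=1$, and $\varphi(y)=\varphi(z)+a\cdot(y-z)$ for $k_z$-a.e.\ $y$. Thus
\[
p_z:=e^{\varphi-\varphi(z)}k_z=e^{a\cdot(y-z)}k_z
\]
is a probability measure. The function $f_z$ is finite near $a$ and has a local minimum there. Therefore $p_z$ has a first moment and $\bary p_z-z=\nabla f_z(a)=0$. It follows that $p_z(\varphi)=\varphi(z)$.

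Define $\bg$ by $\gamma_1:=e^{-u}\mu$ and $\gamma_x:=p_{T(x)}$. Since $T_\sharp\gamma_1=e^\varphi\bar\eta$, its second marginal is
\[
\gamma_2=\int p_z\,e^{\varphi(z)}\,d\bar\eta(z)=e^\varphi\nu.
\]
By (3), $\bg$ is optimal.

Finally, let $a$ be a boundary point of $\cD_\nu$ with $\int(1+|y|)e^{a\cdot y}d\nu<\infty$. Choose $w\ne0$ with $w\cdot(a'-a)\le0$ for all $a'\in\cD_\nu$, and choose $v\in\partial\theta^*(a)$. Put
\[
\nu_a:=\widehat\nu(a)^{-1}e^{a\cdot y}\nu,\qquad z:=\bary\nu_a+w,\qquad x:=z+v,\qquad\mu:=\delta_x.
\]
Let $\psi\in\Gamma$ with $\nu(e^\psi)<\infty$, and write $\psi_a(y):=\psi(y)-a\cdot y$. The affine minorants of $\psi$ have slopes in $\cD_\nu$, so $\psi_a(y+w)\le\psi_a(y)$ for all $y$. By Jensen's inequality and the definition of $Q$,
\[
\nu(e^\psi)\ge\widehat\nu(a)e^{\psi_a(z)},\qquad Q\psi(x)\le\psi_a(z)+a\cdot z+\theta(v).
\]
Hence $J(\psi)\ge2\big(\widehat\nu(a)e^{-a\cdot z-\theta(v)}\big)^{1/2}$. Equality holds for $\varphi(y)=a\cdot y+t$ with a suitable constant $t$, and for this minimizer $T_\varphi(x)=z$. By (3), an optimal plan would have $\gamma_x=\nu_a$ and $\bary\gamma_x=z$. This is impossible because $w\neq0$.
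\end{proof}

\section{Examples}

In Examples \ref{E-Dirac} and \ref{E-tails} we take the logarithmic entropies and $\theta(z)=|z|^2/2$.

\begin{example}[Logarithmic and $\chi^2$ entropies]
If $F_2(s)=s\log s-s+1$, then $F_2^*(u)+1=e^u$. Take also $F_1=F_2$, and let $\theta(z)=-\log\cos^2|z|$ for $|z|<\pi/2$ and $\theta(z)=+\infty$ otherwise. Then $\ET_\theta$ is the squared Hellinger--Kantorovich distance \cite{LMS}, and for $\mu,\nu\in\cM_c$,
\[
\cE_\theta(\mu,\nu)=\min_{\eta\preceq_\infty\nu}\big\{\mathrm{HK}^2(\mu,\eta)+|\nu|-|\eta|\big\}.
\]
If $F_2(s)=(s-1)^2$, then $F_2^*(u)+1=(1+u/2)_+^2$, and \eqref{backward} holds with $\kappa=1$ and the order $\preceq_2$.

The sum of these two entropies admits no formula \eqref{backward}, for any $\kappa$. Indeed, its conjugate is strictly increasing and bounded below, so only the untruncated exponential case of \eqref{list} could occur. This would require $F_2''(s)=1/(bs)$, whereas $F_2''(s)=1/s+2$.
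\end{example}

\begin{example}[Dirac sources]\label{E-Dirac}
Let $\mu=\delta_x$. By \eqref{subgrad}, one can replace $\varphi$ by a tangent affine function at $T_\varphi(x)$ without changing $Q\varphi(x)$. So $J$ has an affine minimizer, and
\[
\cE_\theta(\delta_x,\nu)=1+|\nu|-2\inf_{a}\Big(\widehat\nu(a)\,e^{|a|^2/2-a\cdot x}\Big)^{1/2}.
\]
If $\nu$ is the standard Gaussian measure, the optimal slope is $a=x/2$, and
\[
\cE_\theta(\delta_x,\nu)=2-2e^{-|x|^2/8},\qquad\bar\eta=e^{-|x|^2/8}\,\delta_{x/2}.
\]
For $x\ne0$, the projection has neither the mass nor the barycenter of $\nu$.
\end{example}

\begin{example}[Light and heavy tails]\label{E-tails}
The set $\cD_\nu$ is open if $\nu$ has all exponential moments. It is also open if $\nu$ is log-concave, since a finite log-concave measure has exponential tails. In both cases \eqref{WOET} has a minimizer for every $\mu$.

If $\cD_\nu=\{0\}$, as for a Student distribution, then only constants satisfy $\nu(e^\varphi)<\infty$. Theorem \ref{T2} gives $T=\mathrm{id}$ and
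\[
\cE_\theta(\mu,\nu)=\big(\sqrt{|\mu|}-\sqrt{|\nu|}\big)^2,\qquad\bar\eta=\frac{|\nu|}{|\mu|}\,\mu
\]
for every nonzero $\mu$. The barycentric cost has disappeared from the value. If moreover $\nu$ has a first moment, then by Theorem \ref{T2}(4) some Dirac source admits no optimal plan. So the compactness assumption in \cite[Example 5]{CT} cannot simply be dropped if one wants minimizers, while the projection problem remains uniquely solvable.
\end{example}

\begin{example}[The role of $\cD_\nu$ in Theorem \ref{T3}]
Let $\lambda$ be the Cauchy distribution on the horizontal axis of $\R^2$, and let
\[
\nu=\lambda+\delta_{(0,1)},\qquad\eta=\lambda+\delta_{(1,1)}.
\]
Here $\cD_\nu=\{0\}\times\R$. A convex $\varphi$ with $\nu(e^\varphi)<\infty$ does not depend on the first coordinate, so $\eta\preceq_\infty\nu$. Suppose that a kernel satisfied \eqref{kernel} for all $a\in\R^2$. Taking $a=0$ and comparing masses, we see that $|k_x|=1$ for $\eta$-a.e.\ $x$. Taking $a=(0,t)$ with $t\to\infty$ then forces $k_{(1,1)}=\delta_{(0,1)}$. This contradicts \eqref{kernel} for $a=(1,0)$.
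\end{example}

\begin{example}[Finitely supported measures]\label{E-SAGE}
Let $\eta\preceq_\infty\nu$ be finitely supported, and let $\nu':=\nu-\int k_x\,d\eta\ge0$. Theorem \ref{T3} gives
\[
\widehat\nu(a)-\widehat\eta(a)=\widehat{\nu'}(a)+\sum_x\eta(\{x\})\big(\widehat{k_x}(a)-e^{a\cdot x}\big).
\]
Each summand is a nonnegative exponential sum with at most one negative coefficient. Conversely, any decomposition of $\widehat\nu-\widehat\eta$ into such summands implies $\eta\preceq_\infty\nu$, because $\widehat k(a)\ge te^{a\cdot x}$ for all $a$ implies $t\delta_x\preceq_\infty k$. These decompositions are the sums of AM/GM exponentials of Chandrasekaran and Shah \cite{CS}, whose dual cone is described in \cite{CS,MCW}. Thus their nonnegativity certificate is the finitely supported case of the order that governs weak logarithmic entropy transport.
\end{example}

\end{document}
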